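# Common Learning and the Cost of Acting Together

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agents who privately observe finite-valued i.i.d. signals commonly learn a parameter that each of them can identify. How soon can they act on it, if they must act in the same period and cannot communicate? For finitely many agents and parameter values, and signals with positive marginal probabilities, we find the exact first-order cost of delay as the agents become patient. The lower bound holds for all strategies and is attained in equilibrium. With two equally likely parameter values and signals of full joint support, the limiting cost is more than twice what any agent would bear alone, however highly the signals are correlated.

## 1 Introduction

A person who gathers evidence before a decision need not settle in advance how much to gather. She can stop when the evidence is clear and continue when it is not. It has been known since Wald (1947) that this saves a large part of the sample.

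Matters are different when several people must move at once. Cripps, Ely, Mailath and Samuelson (2006), henceforth CEMS, motivate common learning with such a problem. Each agent watches private signals about a parameter $\theta$, and in each period either waits or acts. If all take the action suited to $\theta$ in the same period, each earns 1. An agent who acts in any other circumstance pays $c$. CEMS prove that finite i.i.d. signals make $\theta$ approximate common knowledge, with high probability, at every sufficiently late date. The agents can therefore name a distant date and act when it arrives. Can this fixed date be replaced by one that responds to the evidence?

We determine how far this is possible. Let $\delta$ be the discount factor, let $p$ be the prior, and put $T=\log\frac1{1-\delta}$. Under the assumptions of the CEMS theorem, but with any finite number of agents, the best payoff as $\delta\to1$ is
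$$1-(1+o(1))\,(1-\delta)\sum_\theta p^\theta\,\frac{T}{K_\theta},$$
whether we maximize over all strategy profiles or only over equilibria. Thus $T/K_\theta$ is the unavoidable wait under $\theta$. The constant $K_\theta$, defined in (3), is a relative entropy when signals are public and a Chernoff information when they have full joint support. In general it depends on the correlation only through the part of the signals that is exactly public.

| Information | Wait |
|---|---|
| One agent acting alone | $12.3\,T$ |
| Public signals | $12.3\,T$ |
| Conditionally independent signals | $49.0\,T$ |
| Any other joint distribution with full support | $49.0\,T$ |

*Figure 1: The first-order wait when there are two parameter values and each agent's binary signal is correct with probability 0.6.*

The obstacle is the date. If one agent sometimes waits for more evidence because her private signals are ambiguous, then with comparable probability she waits while another agent acts. Postponing is therefore about as dangerous as choosing the wrong action.

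The bound survives two natural relaxations. Allowing the actions to be $o(T)$ periods apart does not shorten the wait to first order. Nor, in the example of Section 4, does making the signals so highly correlated that the agents probably never see different signals before they act.

These results bear on several lines of work.

**The Speed of Common Learning.** The closest paper is Frick, Iijima and Ishii (2023). They show that at a fixed date common learning fails with the same exponential rate as the slowest agent's individual learning. That rate is a Chernoff information, and it is the same for public and for fully private signals. We show that both equivalences break down when the agents choose when to stop: a group is slower than its slowest member, and public signals are faster than private ones. Cripps (2024) characterizes what is commonly learned when individual identification fails.

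**Sequential Testing.** The one-person rates are due to Wald (1947) and Chernoff (1952, 1959). Lalitha and Javidi (2020) interpolate between them with tests that rarely overrun a deadline, and we use their two-stage construction in Section 4. Teneketzis and Ho (1987) study detectors whose decisions are coupled but whose stopping times need not agree. Niesen and Tchamkerten (2009) study how well a given stopping time can be tracked through noise. A recent preprint (arXiv:2612.47225, Appendix F.2) shows in another model that a less informed player can hold back a common stopping time. The delay here arises even among equally informed agents.

**Simultaneity.** Halpern and Moses (1990) connect simultaneous action with common knowledge. Dolev, Reischuk and Strong (1990) show that fault-tolerant processors lose the ability to stop early when they must stop together. Our lower bound is a statistical counterpart.

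**Common Randomness.** The public part of the signals is the common part of Gács and Körner (1973). Witsenhausen (1975) showed that, when it is trivial, two observers cannot agree with high probability on a nondegenerate random bit. Lemma 2 extends this idea to approximate agreement on a date, using the hypercontractive inequalities of Ahlswede and Gács (1976) and Mossel, Oleszkiewicz and Sen (2013).

Section 2 sets out the model. Section 3 proves the lower bound and constructs the equilibrium. Section 4 treats almost public signals.

## 2 The Framework

### 2.1 Signals

There are $N\ge2$ agents. The parameter is drawn from a finite set $\Theta$, with $|\Theta|\geq2$ and every $p^\theta>0$. In period $t=0,1,\dots$ a profile $x_t=(x_{1t},\dots,x_{Nt})$ is drawn, and agent $n$ sees $x_{nt}\in X_n$. Her history at date $t$ is $h_{nt}=(x_{n0},\dots,x_{n,t-1})$. We write $P$ for the overall probability measure, and $P^\theta$ and $E^\theta$ for probability and expectation given $\theta$. We maintain the hypotheses of the CEMS theorem.

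**Assumption 1** *Each $X_n$ is finite. Given $\theta$, the profiles $x_t$ are i.i.d. with distribution $\pi_\theta$.*

**Assumption 2** *The marginal $\phi_{n\theta}$ of $\pi_\theta$ on $X_n$ is strictly positive, and $\phi_{n\theta}\ne\phi_{n\theta'}$ for all $n$ and all $\theta\neq\theta'$.*

The joint distribution may have zeros, and their location may depend on $\theta$.

Let $D(\alpha\|\phi)=\sum_i\alpha(i)\log(\alpha(i)/\phi(i))$, and let $\alpha^t$ be the $t$-fold product of $\alpha$. We need two standard facts (Cover and Thomas (1991, Chapter 12)). First, a history $h\in X_n^t$ with empirical distribution $\alpha$ has $P^\theta(h)=e^{-tD(\alpha\|\phi_{n\theta})}\alpha^t(h)$, and there are at most $(t+1)^{|X_n|}$ empirical distributions. Hence, if $\max\{D(\alpha\|\phi_{n\theta}),D(\alpha\|\phi_{n\theta'})\}\ge K$ for the empirical distribution of every history in $H\subset X_n^t$, then
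$$\sum_{h\in H}\min\{P^\theta(h),P^{\theta'}(h)\}\le (t+1)^{|X_n|}e^{-tK}.\tag{1}$$
The case $\theta'=\theta$ is allowed. Second, for fixed $\alpha\in\Delta(X_n)$, the law of large numbers gives
$$\alpha^t(h)\le e^{tD(\alpha\|\phi_{n\theta})+o(t)}P^\theta(h)\quad\text{for all }\theta,\tag{2}$$
outside a set of histories of $\alpha^t$-probability $o(1)$.

### 2.2 Acting Together

CEMS describe their game informally, and we complete it as follows. A pure strategy assigns to each of an agent's histories either "wait" or an element of $\Theta$. She acts once, at the first date $\tau_n\in\{0,1,\dots,\infty\}$ at which she does not wait. She observes only her own signals.

The agents *succeed* if all act at the same finite date and all choose the true $\theta$. Agent $n$ receives $\delta^{\tau_n}$ if they succeed, $-c\,\delta^{\tau_n}$ if she acts and they do not succeed, and $0$ if she never acts. The penalty $c>0$ is fixed. Remark 2 shows that the lower bound is unaffected by observable actions and repeated attempts.

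We also use a payoff-free notion that tolerates small differences in timing.

**Definition 1 (Reliability)** *For $\varepsilon>0$ and an integer $w\ge0$, a pure strategy profile is $(\varepsilon,w)$-reliable if, for every $\theta$, with $P^\theta$-probability at least $1-\varepsilon$ all agents act, all choose $\theta$, and their dates differ by at most $w$.*

### 2.3 Public and Independent Signals

If all agents see the same signals, the best they can do is to follow the same one-person optimal rule. A sequential test with error probability $\varepsilon$ then stops under $\theta$ after about $\log(1/\varepsilon)/\min_{\theta'\ne\theta}D(\phi_{n\theta}\|\phi_{n\theta'})$ periods.

If instead two agents' signals are independent given $\theta$, then
$$P^\theta(\tau_1=\tau_2<\infty)=\sum_tP^\theta(\tau_1=t)P^\theta(\tau_2=t)\le\max_tP^\theta(\tau_1=t).$$
An $(\varepsilon,0)$-reliable profile must therefore act under $\theta$ at one particular date, with probability at least $1-\varepsilon$. By that date each agent must separate $\theta$ from each alternative with both kinds of error small. Such fixed-sample tests are governed by the Chernoff information
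$$C(\phi,\phi')=\min_\alpha\max\{D(\alpha\|\phi),D(\alpha\|\phi')\}=\max_{s\in[0,1]}\Big(-\log\sum_i\phi(i)^{1-s}\phi'(i)^s\Big).$$

One might expect the wait to move gradually between these extremes as correlation increases. The next section shows that, to first order, it does not.

## 3 The Cost of Acting Together

### 3.1 Public Classes

Fix $\theta$ and let $S_\theta$ be the support of $\pi_\theta$. For a nonempty group $G$ of agents, link two profiles in $S_\theta$ if some member of $G$ has the same signal in both. Call the connected components *$G$-classes*. Enlarging the group makes the classes coarser.

The classes of the group of all agents are the *public classes*, and $\mathcal R_\theta$ denotes their collection. With two agents these are the recurrent classes of CEMS. Each signal of agent $n$ occurs in exactly one public class, so we may also regard $\mathcal R_\theta$ as a partition of $X_n$.

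Let $z_t$ be the public class of $x_t$. A random date $\sigma$ is a *$\theta$-public stopping time* if each event $\{\sigma\le t\}$ is determined by $z_0,\dots,z_{t-1}$. Define
$$K_\theta=\min_{n,\ \theta'\ne\theta}\ \ \min_{\substack{\alpha\in\Delta(X_n):\\ \alpha(R)=\pi_\theta(R)\ \forall R\in\mathcal R_\theta}}\max\{D(\alpha\|\phi_{n\theta}),\,D(\alpha\|\phi_{n\theta'})\}.\tag{3}$$
Assumption 2 and compactness give $0<K_\theta<\infty$. With a single public class the constraint is vacuous, and the inner minimum is the Chernoff information. With public signals the constraint forces $\alpha=\phi_{n\theta}$, and the inner minimum is the relative entropy. In general, the agents can wait out bad luck in the public classes, but must allow in advance for bad luck within them.

### 3.2 Preliminary Results: Private Signals Cannot Set the Date

Call the law of a pair $(Y,Y')$ of finite-valued random variables *connected* if $f(Y)=g(Y')$ almost surely only when both sides are constant. The first lemma is known (Ahlswede and Gács (1976); Mossel, Oleszkiewicz and Sen (2013)). We include a proof of the form we need.

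**Lemma 1** *Fix a finite collection of laws of finite-valued pairs. Let $(Y_t,Y'_t)$ be a finite or infinite sequence of independent pairs, each with a law in the collection. Let the event $A$ depend on $Y=(Y_t)$ and the event $A'$ on $(Y'_t)$.*

*(a) If all the laws are connected, there is $r>2$, depending only on the collection, such that*
$$E[\Pr(A'\mid Y)^r]\le\Pr(A')^{r/2},\qquad \Pr(A\cap A')\le\Pr(A)^{1-1/r}\Pr(A')^{1/2}.$$

*(b) If each law has full support on the product of its two ranges, there is $b\ge1$, depending only on the collection, such that $\Pr(A\cap A')\ge(\Pr(A)\Pr(A'))^b$.*

**Proof.** Let $m$ be the smallest positive probability in any of the laws. It suffices to treat finite sequences, since any event can be approximated by events that depend on finitely many coordinates.

(a) Consider one pair and $g\ge0$ with $Eg(Y')=1$. Put $u=g(Y')-1$ and $v=E[u\mid Y]$. Connectedness and compactness give $\rho<1$, independent of $g$, with $Ev^2\le\rho Eu^2$. Choose $r>2$ with $(r-1)m^{2-r}\rho\le1$. Since $0\le1+v\le1/m$, Taylor's theorem gives
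$$E(1+v)^r\le1+\tfrac{r(r-1)}2m^{2-r}Ev^2\le1+\tfrac r2Eu^2\le(1+Eu^2)^{r/2}.$$
Thus the conditional expectation operator $M$ satisfies $\|Mg\|_r\le\|g\|_2$. This property passes to products, because Minkowski's integral inequality gives
$$\|M_1M_2g\|_r\le\big\|\,\|M_2g\|_{L^2(Y_1')}\big\|_{L^r(Y_2)}\le\big\|\,\|M_2g\|_{L^r(Y_2)}\big\|_{L^2(Y_1')}\le\|g\|_2.$$
Taking $g=\mathbf 1_{A'}$ proves the first inequality, and Hölder's inequality gives the second.

(b) We show that $E(fg)^b\ge(Ef\,Eg)^b$ for nonnegative $f(Y)$ and $g(Y')$, with $b=1+2/m^3$. For one pair, normalize $Ef=Eg=1$ and put $d=(\max f)(\max g)-1$. Then $f-1\le d$ and $f-1$ has mean zero, so $|f-1|\le d/m$. The same holds for $g$, and hence $E(fg)-1\ge-d^2/m^2$. Also, $fg=1+d$ with probability at least $m$. The inequality $y^b\ge1+b(y-1)+\frac{b(b-1)}2(y-1)_+^2$, valid for $y\ge0$, now yields
$$E(fg)^b\ge1-bd^2/m^2+\tfrac{b(b-1)}2md^2=1.$$
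For several pairs, apply this to one pair at a time, conditioning on the rest. Finally, take $f$ and $g$ to be indicators. ∎

#### Agreeing on a date

The next lemma is the main step in the lower bound. Stopping times that are close to one another must be close to a public stopping time, and both the distance and the exceptional probability grow only by constant factors. We use the convention $|\infty-\infty|=0$.

**Lemma 2** *There are integers $\kappa$ and $L$, depending only on the signal distributions, with the following property. For every $\theta$, every $w\ge0$ and every pure strategy profile, there is a $\theta$-public stopping time $\sigma$ such that*
$$P^\theta\big(\max_n|\tau_n-\sigma|>\kappa w\big)\le L\,P^\theta\big(\max_{n,n'}|\tau_n-\tau_{n'}|>w\big).$$

**Proof.** Since $\Theta$ is finite, we may fix $\theta$. Let $Q_n$ be the Markov transition on $S_\theta$ that keeps agent $n$'s signal and redraws the others from their conditional distribution. It preserves each $\pi_\theta(\cdot\mid R)$, $R\in\mathcal R_\theta$, and has a positive diagonal. One round $Q_1\cdots Q_N$ can therefore traverse any one link or stay put. It follows that $(Q_1\cdots Q_N)^{|S_\theta|}$ is strictly positive within each public class. Let $k=N|S_\theta|$ be the number of factors in this product.

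Condition on the entire sequence $z$ of public classes. The signal path then has law $P_z=\bigotimes_t\pi_\theta(\cdot\mid z_t)$. Put
$$e=P_z\big(\max_{n,n'}|\tau_n-\tau_{n'}|>w\big),\qquad \sigma=\inf\{t:P_z(\tau_1\le t)\ge\tfrac12\}.$$
The probability $P_z(\tau_1\le t)$ depends only on $z_0,\dots,z_{t-1}$, so $\sigma$ is a $\theta$-public stopping time. Each of the events $\{\tau_1\le\sigma\}$ and $\{\tau_1\ge\sigma\}$ has $P_z$-probability at least $1/2$, even if $\sigma=\infty$.

Draw a path $\omega^0$ from $P_z$. Apply the $k$ transitions in turn, independently across dates, to obtain $\omega^1,\dots,\omega^k$. Each path has law $P_z$. Consecutive paths give some agent the same signals, and hence the same stopping date. If the agents' dates are within $w$ of one another on all $k+1$ paths, then $\tau_1$ moves by at most $2w$ at each step. Writing $f=\tau_1(\omega^0)$, $f'=\tau_1(\omega^k)$ and $d=2kw$, we obtain
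$$\Pr(|f-f'|>d)\le\bar e\equiv\min\{1,(k+1)e\}.$$

The pairs $(\omega^0_t,\omega^k_t)$ are independent and have full support on $z_t\times z_t$, with one law for each public class. Both parts of Lemma 1 therefore apply, with constants independent of $z$. Let $u_j=P_z(\tau_1>\sigma+jd)$. Part (b) gives
$$(u_1/2)^b\le\Pr(f\le\sigma,\ f'>\sigma+d)\le\bar e.$$
Part (a), with $\gamma=\frac32-\frac1r>1$, gives
$$u_{j+1}\le\bar e+\Pr(f>\sigma+jd,\ f'>\sigma+jd)\le\bar e+u_j^\gamma.$$
By induction, $u_j\le c_j\,\bar e^{\,\min\{1,\gamma^{j-1}/b\}}$, where $c_1=2$ and $c_{j+1}=1+c_j^\gamma$. Choose $J$ with $\gamma^{J-1}\ge b$. Then $u_J\le c_J\bar e$.

The same argument applies to $P_z(\tau_1+jd<\sigma)$, starting from the event $\{f\ge\sigma\}$. Hence $P_z(|\tau_1-\sigma|>Jd)\le2c_J(k+1)e$. The other agents' dates are within $w$ of $\tau_1$ except with probability $e$. Take $\kappa=2kJ+1$ and $L\ge2c_J(k+1)+1$, and integrate over $z$. ∎

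#### Containing doubt

In equilibrium, an agent whose evidence is poor may decline to act. This may deter agents who think her history likely, and so on. The next lemma bounds the reach of this process uniformly in the date. It plays the role of the critical path result of Kajii and Morris (1997), which covers arbitrary information structures but only belief levels below $1/N$.

**Lemma 3** *For every $\theta$ and $\lambda\in(0,1)$ there is a constant $L'$ with the following property. For every $t$ and $B\subset S_\theta^t$ there is a set $U$, with $B\subset U\subset S_\theta^t$ and $P^\theta(U)\le L'P^\theta(B)$, such that for every agent and history, $P^\theta(U\mid h_{nt})$ is either equal to 1 or at most $\lambda$.*

**Proof.** Call a product of $t$ $G$-classes a *$G$-cell*. The $\{n\}$-cells correspond to agent $n$'s histories. We will choose thresholds $\lambda=\lambda_1\ge\dots\ge\lambda_N>0$ that do not depend on $t$ or $B$.

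Start with $U=B$. A pair $(G,Z)$ is *eligible* if $Z$ is a $G$-cell, $Z\not\subset U$, and $P^\theta(U\mid Z)>\lambda_{|G|}$. While an eligible pair exists, choose one with $|G|$ largest, add $Z$ to $U$, and label it $G$. The process terminates, and the final set has the required conditional probabilities. It remains to bound its probability.

Let $A_G$ be the union of the cells labelled $G$. Put $v_0=P^\theta(B)$, $v_k=\sum_{|G|=k}P^\theta(A_G)$ and $s_k=v_0+\dots+v_k$.

Fix $G$ with $|G|=k$. Just before a cell $Z$ receives this label, $U$ is a union of $2^N$ sets, namely $B$ and the parts of the sets $A_{G'}$ built so far. One of them has conditional probability above $\mu_k\equiv2^{-N}\lambda_k$ in $Z$. Charge $Z$ to one such set. There are three cases.

First, the cells charged to $B$, or to sets $A_{G'}$ with $|G'|<k$, have total probability at most $s_{k-1}/\mu_k$.

Second, no cell is charged to $A_{G'}$ with $G'\supset G$, since a $G'$-cell that meets $Z$ contains it.

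Third, suppose $|G'|=j\ge k$ and $G\not\subset G'$, so that $|G\cup G'|>j$. Fix a $(G\cup G')$-cell $V$ containing a $G$-cell charged to $A_{G'}$. Consider the moment just before the last such cell in $V$ is added, and let $A'$ be the part of $A_{G'}\cap V$ built by then. At that moment $V\not\subset U$, and $(G\cup G',V)$ is not eligible, since it would have had priority. Hence $P^\theta(A'\mid V)\le\lambda_{j+1}$. Moreover, every $G$-cell $Z\subset V$ charged to $A_{G'}$ has $P^\theta(A'\mid Z)>\mu_k$.

Given $V$, the pairs consisting of the $G$-class and the $G'$-class of $x_s$ are independent across dates $s$. Their laws are connected, because a quantity determined by each of the two classes is constant along all links of $G\cup G'$. Only finitely many laws arise as $G$, $G'$ and $V$ vary. Let $r$ be given by Lemma 1(a) for this collection, and put $\xi=r/2-1>0$. By Markov's inequality, the charged cells have conditional probability in $V$ at most
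$$\mu_k^{-r}P^\theta(A'\mid V)^{r/2}\le\mu_k^{-r}\lambda_{j+1}^\xi P^\theta(A_{G'}\mid V).$$

Average over $V$ and sum over $G'$ and $G$. With $\lambda_{N+1}=0$ and $M_k=1+2^N\mu_k^{-r}$, the three cases give
$$s_k\le M_k\Big(s_{k-1}+\sum_{j\ge k}\lambda_{j+1}^\xi v_j\Big).\tag{4}$$

We now choose the thresholds. Put $L_0=1$. Given $\lambda_k$, put $L_k=2M_k(L_{k-1}+1)$ and, if $k<N$, choose $\lambda_{k+1}\in(0,\lambda_k]$ with $L_k\lambda_{k+1}^\xi\le1$. We claim that
$$s_k\le L_k\Big(v_0+\sum_{j>k}\lambda_{j+1}^\xi v_j\Big).$$
This is clear for $k=0$. If it holds for $k-1$, then (4) gives
$$s_k\le\frac{L_k}2\Big(v_0+\sum_{j\ge k}\lambda_{j+1}^\xi v_j\Big)\le\frac{s_k}2+\frac{L_k}2\Big(v_0+\sum_{j>k}\lambda_{j+1}^\xi v_j\Big),$$
which proves it for $k$. Thus $P^\theta(U)\le s_N\le L_Nv_0$. ∎

### 3.3 A Lower Bound on Delay

**Proposition 1** *Let Assumptions 1 and 2 hold, and let $\kappa$ be as in Lemma 2. For every $\eta\in(0,1)$ there is $\bar\varepsilon>0$ such that, for all $\varepsilon<\bar\varepsilon$ and all $w$, every $(\varepsilon,w)$-reliable profile satisfies*
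$$P^\theta\Big(\min_n\tau_n\le(1-\eta)\frac{\log(1/\varepsilon)}{K_\theta}-2\kappa w\Big)\le\eta\qquad\text{for every }\theta.$$

**Proof.** Fix $\theta$, let $(n,\theta',\alpha)$ attain the minimum in (3), and put $t=\lfloor(1-\eta)\log(1/\varepsilon)/K_\theta\rfloor$. Take $\sigma$ from Lemma 2.

The event $\{\sigma+\kappa w\le t\}$ is determined by the first $t$ public classes, so it corresponds to a set $H\subset X_n^t$. The constraint in (3) says that the sequence of classes has the same law under $\alpha^t$ as under $P^\theta$. Therefore
$$\alpha^t(H)=P^\theta(\sigma+\kappa w\le t).$$

Let $A\subset X_n^t$ be the set of histories along which agent $n$ has chosen $\theta$ by date $t$. Reliability gives $P^{\theta'}(A)\le\varepsilon$. Reliability and Lemma 2 give $P^\theta(H\setminus A)\le(L+1)\varepsilon$. Hence
$$\sum_{h\in H}\min\{P^\theta(h),P^{\theta'}(h)\}\le(L+2)\varepsilon.$$
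By (2),
$$\alpha^t(H)\le o(1)+(L+2)\,\varepsilon\, e^{tK_\theta+o(t)}\le o(1)+(L+2)\,\varepsilon^{\eta-o(1)}.$$
This tends to zero with $\varepsilon$, uniformly over $w$ and the profile. Finally, Lemma 2 gives $P^\theta(\min_{n'}\tau_{n'}\le t-2\kappa w)\le\alpha^t(H)+L\varepsilon$. ∎

**Remark 1.** A term linear in $w$ is needed. Suppose there is one public class under each $\theta$, and let $D_\theta=\min_{n,\theta'\ne\theta}D(\phi_{n\theta}\|\phi_{n\theta'})$. Put
$$t_\theta=\Big\lceil\frac{(1+\eta)\log(1/\varepsilon)}{K_\theta}\Big\rceil,\qquad t'_\theta=\max\Big\{t_\theta-w,\Big\lceil\frac{(1+\eta)\log(1/\varepsilon)}{D_\theta}\Big\rceil\Big\}.$$
Let an agent who has not yet acted choose $\theta$ at $t'_\theta$ if her frequencies lie in a small fixed neighborhood of $\phi_{n\theta}$, and at $t_\theta$ if $\theta$ maximizes her likelihood. Resolve conflicts arbitrarily. By (1), this profile is $(\varepsilon,w)$-reliable for small $\varepsilon$. Under $\theta$ it acts at $t'_\theta$ with probability tending to one. We do not determine the best coefficient of $w$.

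### 3.4 Attaining the Bound

Our main result shows that $K_\theta$ is the right constant and that incentives add nothing to the first-order cost. Recall that $T=\log\frac1{1-\delta}$, and put $\Lambda=\sum_\theta p^\theta/K_\theta$.

**Proposition 2** *Let Assumptions 1 and 2 hold, and fix $c>0$ and $\eta\in(0,1)$. For all $\delta$ sufficiently close to 1:*

*(i) under every strategy profile, pure or randomized, each agent's expected payoff is at most $1-(1-\eta)(1-\delta)T\Lambda$;*

*(ii) there is a Nash equilibrium, possibly mixed, in which each agent's expected payoff is at least $1-(1+\eta)(1-\delta)T\Lambda$.*

**Proof of (i).** A randomized profile averages the payoffs of pure ones, so consider a pure profile. We may assume that agent $n$'s payoff exceeds $1-(1-\delta)T\Lambda$. Her payoff is at most the probability of success. The profile is therefore $(\varepsilon,0)$-reliable with $\varepsilon=(1-\delta)T\Lambda/\min_\theta p^\theta$, and $\log(1/\varepsilon)\sim T$.

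Proposition 1 implies that $P^\theta(\tau_n\le(1-\eta/2)T/K_\theta)\to0$, uniformly over such profiles. Since $(1-\delta)T\to0$, her payoff falls short of 1 by at least
$$\sum_\theta p^\theta E^\theta[1-\delta^{\tau_n}]\ge(1-o(1))(1-\eta/2)(1-\delta)T\Lambda.$$
This proves (i). ∎

**Proof of (ii).** We assign a public date to each action, find histories at which an agent can rely on the others to act, and use a fixed point to settle behavior elsewhere. Put $q_0=c/(1+c)$, and choose $q\in(0,1)$ with $q^2\ge(1+c)/(2+c)$. Then $q>q_0$.

*Dates.* By continuity and compactness there is $\zeta>0$ such that, for all $n$ and $\theta'\neq\theta$,
$$\max\{D(\alpha\|\phi_{n\theta}),D(\alpha\|\phi_{n\theta'})\}\ge\frac{K_\theta}{1+\eta/4}$$
whenever $|\alpha(R)-\pi_\theta(R)|\le\zeta$ for all $R\in\mathcal R_\theta$. Put $t_\theta=\lceil(1+\eta/2)T/K_\theta\rceil$. Call $h_{nt}$ *$\theta$-due* if $t$ is the first date, from $t_\theta$ onward, at which the agent's empirical distribution meets this condition.

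Under $P^\theta$ all agents' histories become $\theta$-due at the same date $\sigma_\theta$. Hoeffding's inequality gives $P^\theta(\sigma_\theta>t)\le2|\mathcal R_\theta|e^{-2\zeta^2t}$ for $t\ge t_\theta$, so $E^\theta\sigma_\theta=t_\theta+o(1)$. By (1), for each agent and each $\theta'\ne\theta$,
$$\sum_{h\ \theta\text{-due}}\min\{P^\theta(h),P^{\theta'}(h)\}\le\sum_{t\ge t_\theta}(t+1)^{|X_n|}e^{-tK_\theta/(1+\eta/4)}=o(1-\delta).\tag{5}$$

*Bad histories.* Say that action $\theta$ is *permitted* at $h$ if $h$ is $\theta$-due and $P(\theta\mid h)\ge q_0$. Call a $\theta$-due history *$\theta$-bad* if $P(\theta\mid h)\le q$, or if an action other than $\theta$ is permitted at $h$ or at an initial segment of $h$.

If $P(\theta\mid h)\le q$, Bayes' rule gives $P^\theta(h)\le\frac q{(1-q)p^\theta}P^{\theta'}(h)$ for some $\theta'\ne\theta$. If $\theta'$ is permitted at $h'$, it gives $P^\theta(h')\le\frac1{q_0p^\theta}P^{\theta'}(h')$. In both cases the $P^\theta$-probability of the history is at most a constant times the smaller of its two probabilities. Apply (5), exchanging $\theta$ and $\theta'$ in the second case. We find that, under $P^\theta$, some agent reaches a $\theta$-bad history with probability only $o(1-\delta)$.

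*Safe histories.* Let $B_t\subset S_\theta^t$ be the event that $\sigma_\theta=t$ and some agent's history is $\theta$-bad. Let $U_t\supset B_t$ be given by Lemma 3 with $\lambda=1-q$. Call $h_{nt}$ *$\theta$-safe* if it is $\theta$-due and $P^\theta(U_t\mid h_{nt})\le1-q$.

A $\theta$-bad history has $P^\theta(U_t\mid h_{nt})=1$, so it is not $\theta$-safe. Thus $\theta$ is the one action permitted at a $\theta$-safe history, and no action is permitted earlier along it.

Let $F_\theta$ be the event that the parameter is $\theta$ and every agent's history at $\sigma_\theta$ is $\theta$-safe. By Lemma 3, $F_\theta$ occurs under $\theta$ whenever $\sigma_\theta=t$ and the signals lie outside $U_t$. Consequently
$$P^\theta(F_\theta)\ge1-L'\sum_tP^\theta(B_t)=1-o(1-\delta),\tag{6}$$
$$P(F_\theta\mid h)>q^2\quad\text{for every $\theta$-safe history }h.\tag{7}$$

*Equilibrium.* Call a pure strategy *obedient* if it prescribes only waiting or permitted actions, and prescribes $\theta$ at every $\theta$-safe history. An agent's obedient strategies form a countable product of nonempty finite sets, which is a compact metric space. Discounting makes payoffs continuous. Every game with finitely many players, compact metric strategy spaces and continuous payoffs has a mixed equilibrium (Glicksberg (1952)). Take one for the game restricted to obedient strategies.

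To see that it is an equilibrium of the full game, we convert any pure strategy into an obedient one without lowering its payoff against obedient opponents.

First, wherever the strategy takes an action $\theta$ that is not permitted, let it wait forever instead. If the history is not $\theta$-due, that action cannot succeed, because under $\theta$ the opponents choose $\theta$ only at $\sigma_\theta$. Otherwise it succeeds with conditional probability below $q_0$. In both cases its expected payoff is negative. Let the strategy also wait at all histories that follow its action.

Second, let it choose $\theta$ at every $\theta$-safe history $h_{nt}$. After the first change, the agent has not acted before such a history. On $F_\theta$ all opponents choose $\theta$ at date $t$. By (7), choosing $\theta$ yields at least $\delta^t[(1+c)q^2-c]$. Any other continuation fails on $F_\theta$ and yields at most $\delta^t(1-q^2)$, which is no larger by the choice of $q$. The resulting strategy is obedient.

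*Payoffs.* Obedient agents succeed at $\sigma_\theta$ on $F_\theta$. By (6), each receives under $\theta$ at least
$$E^\theta\delta^{\sigma_\theta}-(1+c)\,o(1-\delta)\ge1-(1-\delta)(t_\theta+o(1)).$$
Averaging over $\theta$ proves (ii). ∎

By (7), the event $F_\theta\cap\{\sigma_\theta=t\}$ is $q^2$-evident at date $t$ in the sense of Monderer and Samet (1989). On $F_\theta$, the parameter is therefore common $q^2$-belief when the agents act.

Call one minus the supremum of attainable payoffs the *cost*. An agent acting alone bears the same cost as a group that publicly observes her signals, so Proposition 2 covers her as well.

**Corollary 1** *Let Assumptions 1 and 2 hold. Suppose there are two equally likely parameter values and one public class under each, as when the joint distributions have full support. As $\delta\to1$, the ratio of the group's cost to that of any one agent acting alone converges to a limit greater than 2. Across signal distributions, the limit can be arbitrarily close to 2 and can be arbitrarily large.*

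**Proof.** Let $\phi,\phi'$ be the agent's marginals, and put $D=D(\phi\|\phi')$, $D'=D(\phi'\|\phi)$ and $C=C(\phi,\phi')$. Both constants $K_\theta$ are at most $C$, so the limit is at least $2/(C/D+C/D')$.

The function $\psi(s)=-\log\sum_i\phi(i)^{1-s}\phi'(i)^s$ is strictly concave and vanishes at 0 and 1, where its slopes are $D$ and $-D'$. At its maximizer $s$ we therefore have $C<sD$ and $C<(1-s)D'$. Hence $C/D+C/D'<1$.

If all agents have symmetric binary signals of accuracy $a$, the limit is
$$\frac DC=\frac{(2a-1)\log\frac a{1-a}}{-\frac12\log(4a(1-a))}.$$
This tends to 2 as $a\to1$ and to 4 as $a\to1/2$. Now replace each signal, independently with probability $1/2$, by a blank. Then $C\le\log2$, while $D=D'\to\infty$ as $a\to1$. ∎

The last example also shows the value of public events that say nothing about $\theta$. With independent blanks, $K_\theta\le\log2$. Suppose instead that blanks reach all agents in the same periods, and that the other signals are conditionally independent. There are then two public classes, and (3) gives $K_\theta=-\frac14\log(4a(1-a))$, which is unbounded as $a\to1$. The marginals are the same in the two cases, yet the waits differ by an arbitrarily large factor.

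**Remark 2.** Suppose actions are observed, each failed action costs its author $c$, and the agents may keep trying until their first success. Their plans for acting while nobody has yet acted form a profile of our game. Whenever that profile fails, the average of their payoffs is at most $\max\{0,1-c/N\}$. The probability of such failure is thus at most a constant times the shortfall of the expected average payoff from 1. The average payoff also never exceeds $\delta^{\min_n\tau_n}$. The proof of Proposition 2(i) therefore gives the same bound for the average payoff in this game.

## 4 An Example with Almost Public Signals

Proposition 2 holds the signals fixed as the agents become patient. One might suspect that the jump in Figure 1 comes only from this order of limits. We now let the noise vanish as well.

There are two agents with a common finite signal set $I$ and distinct, strictly positive distributions $\phi_\theta$. In each period agent 1 draws a signal from $\phi_\theta$. With probability $1-\nu$ agent 2 sees the same signal, and with probability $\nu$ she sees a fresh draw from $\phi_\theta$. The redraws are independent across periods and unobserved. Their dates are independent of the pair consisting of $\theta$ and either one agent's signal sequence.

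Let $\nu\in(0,1]$ vary with $\delta$ so that $\log(1/\nu)/T\to\beta\in[0,1)$. Define
$$K_\theta(\beta)=\min_{\theta'\ne\theta}\ \min_{\alpha\in\Delta(I)}\max\Big\{\frac{D(\alpha\|\phi_\theta)}{1-\beta},\,D(\alpha\|\phi_{\theta'})\Big\}.$$

**Proposition 3** *In this example, with $K_\theta(\beta)$ in place of $K_\theta$, conclusion (i) of Proposition 2 holds for every $\beta\in[0,1)$, and conclusion (ii) holds for every $\beta\in(0,1)$.*

**Proof.** (i) As before, it suffices to consider pure profiles that are $(\varepsilon,0)$-reliable with $\varepsilon=e^{-T+o(T)}$. Fix $\theta$, let $(\theta',\alpha)$ attain $K=K_\theta(\beta)$, and put $t=\lfloor(1-\eta/2)T/K\rfloor$. Let $f_n$ be the indicator that agent $n$ has chosen $\theta$ by date $t$.

Under $P^\theta$, the correlation between a function of $x_{1s}$ and a function of $x_{2s}$ is at most $1-\nu$. Witsenhausen (1975) shows that such a bound extends from one pair to functions of independent copies of the pair. Therefore
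$$\varepsilon\ge P^\theta(f_1\ne f_2)\ge\operatorname{Var}(f_1-f_2)\ge\nu(\operatorname{Var}f_1+\operatorname{Var}f_2).$$

Suppose $P^\theta(f_n=1)$ stays bounded away from zero along a sequence of profiles with $\delta\to1$. Then $P^\theta(f_n=0)=O(\varepsilon/\nu)\le e^{-(1-\beta)T+o(T)}$, while $P^{\theta'}(f_n=1)\le\varepsilon$. Since $D(\alpha\|\phi_\theta)\le(1-\beta)K$ and $D(\alpha\|\phi_{\theta'})\le K$, (2) implies that both $\alpha^t(f_n=0)$ and $\alpha^t(f_n=1)$ tend to zero. This is impossible. Hence $P^\theta(\tau_n\le t)\le P^\theta(f_n=1)+\varepsilon\to0$ uniformly, and the payoff bound follows as before.

(ii) Say that a history *passes test $\theta$* if its empirical distribution $\alpha$ satisfies $D(\alpha\|\phi_\theta)<(1-\beta)K_\theta(\beta)$. In that case $D(\alpha\|\phi_{\theta'})\ge K_\theta(\beta)$ for every $\theta'\neq\theta$. The likelihood ratio of $\theta$ to $\theta'$ at date $t$ is then at least $e^{\beta K_\theta(\beta)t}$. In particular, no history passes two tests. Put
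$$t_\theta=\Big\lceil\frac{(1+\eta/2)T}{K_\theta(\beta)}\Big\rceil,\qquad t^*=\Big\lceil\frac{2T}{(1-\beta)\min_\theta K_\theta(\beta)}\Big\rceil.$$
Let an agent who has not yet acted choose $\theta$ at date $t_\theta$ or $t^*$ if her history then passes test $\theta$. Otherwise she waits.

Fix the true $\theta$. By (1), an agent passes a test $\theta'\ne\theta$ at $t_{\theta'}$ or $t^*$, or fails test $\theta$ at $t^*$, with probability $o(1-\delta)$. She fails test $\theta$ at $t_\theta$ with probability at most $y=e^{-(1-\beta)(1+\eta/2)T+o(T)}$. The agents' results at $t_\theta$ differ only if one of them fails and a redraw has occurred. By independence, this has probability at most $2\nu t_\theta y=o(1-\delta)$. Each agent's payoff under $\theta$ is therefore at least
$$1-(1-\delta)(t_\theta+yt^*)-o(1-\delta),$$
and $yt^*\to0$. This gives the required payoff.

It remains to check incentives. At any history, an agent assigns probability at most $\nu t^*\to0$ to a redraw before $t^*$. Absent a redraw, her opponent does exactly what the rule prescribes for her. A prescribed action thus succeeds with conditional probability tending uniformly to one, and has positive expected payoff. Any other action, including one taken after passing up a prescribed action, succeeds with probability at most $\nu t^*$ and has negative expected payoff. The rule takes every action with positive expected payoff and no other, so it is a best reply. ∎

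The constant $K_\theta(0)$ is the smallest Chernoff information between $\phi_\theta$ and an alternative. Take, for instance, $\nu=T^{-2}$, so that $\beta=0$. With probability tending to one, the agents see identical signals for any fixed multiple of $T$ periods. To first order, their cost is nevertheless at least as large as with independent signals.

As $\beta\to1$, the minimizing $\alpha$ tends to $\phi_\theta$, and $K_\theta(\beta)$ rises to the one-person rate $\min_{\theta'\ne\theta}D(\phi_\theta\|\phi_{\theta'})$. For every $\beta<1$ it is strictly smaller, as one sees by moving $\alpha$ slightly from $\phi_\theta$ toward the minimizing $\phi_{\theta'}$. In this example, then, the agents recover the full gain from sequential testing only if the noise is no larger than $(1-\delta)^{1-o(1)}$, which is exponentially small in the length of the wait.
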